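\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{remark}{REMARK}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\e{\varepsilon}
\title{FREQUENCY CRITERIA FOR THE EXISTENCE OF POLYNOMIAL AND ADAPTED
OPTIMAL CONTROLS FOR IT\^O EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional $\E\int_0^\infty(x^\top Gx+u^\top\Gamma u)\,dt$ is
minimized on the solutions of the mean-square stable It\^o equation
\[ dx(t)=[Ax(t)+bu(t)]dt+Cx(t)dw(t). \]
Dokuchaev gave a frequency criterion for the existence of an optimal
deterministic control. We determine how far it is from a criterion for
adapted controls. Let $p$ be the rank of $C$, let $\rho^2<1$ be the
spectral radius of the operator that governs mean-square stability,
and let $N=p(1+\rho)/(1-\rho)$. For $G\le0$, the strict frequency
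inequality becomes sufficient for adapted controls when $G$ is
multiplied by $1+N$. This factor is best possible for every $p$ and
$\rho$. For arbitrary symmetric $G$, coercivity on the controls of
degree at most $k$ in the noise is equivalent to $k+1$ ordinary
frequency inequalities. The bounds of the quadratic form on these
controls converge to its bounds on all adapted controls. The
worst-case error, relative to the width of the spectrum, is asymptotic
to $\pi^2N^2/(4k^2)$.
\end{abstract}

Let $w(t)$, $t\ge0$, be a standard scalar Wiener process with its
augmented natural filtration. Our subject is the problem
\begin{equation}\label{sys}
 dx(t)=(Ax(t)+bu(t))dt+Cx(t)dw(t),\qquad x(0)=a,
\end{equation}
\begin{equation}\label{cost}
 \Phi[u]=\E\int_0^\infty[x(t)^\top Gx(t)+u(t)^\top\Gamma u(t)]dt=\min .
\end{equation}
The state is an $n$-vector, the control is an $m$-vector, and
$a\in\R^n$ is non-random. The matrices $A$, $b$, $C\ne0$, $G=G^\top$
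and $\Gamma=\Gamma^\top$ are real and constant.

Throughout, $A$ is Hurwitz and (\ref{sys}) with $u=0$ is exponentially
stable in the mean square. Put $g(\lambda)=(i\lambda I-A)^{-1}$. For a
real symmetric matrix $M$ let
\[
 T(M)=\frac1{2\pi}\int_{-\infty}^\infty C^\top g(\lambda)^*Mg(\lambda)C\,d\lambda
 =\int_0^\infty C^\top e^{A^\top t}Me^{At}C\,dt,
\]
\[ \Pi[M](\lambda)=\Gamma+b^\top g(\lambda)^*Mg(\lambda)b . \]
We write $\Pi[M]\gg0$ if $\Pi[M](\lambda)\ge\delta I$ for some
$\delta>0$ and all real $\lambda$. Denote the spectral radius of $T$
by $\rho^2$, with $\rho\ge0$. Stability means that $\rho<1$ (Damm
(2004), Theorem 3.6.1). Hence the equation $\Theta=G+T(\Theta)$ has
the unique solution $\Theta=\sum_{j\ge0}T^j(G)$. Set
\[ p={\rm rank}\,C,\qquad N=p\,\frac{1+\rho}{1-\rho}\ \ge1 . \]

Dokuchaev (1984) proved that $\Pi[\Theta]\ge0$ is necessary, and
$\Pi[\Theta]\gg0$ is sufficient, for the existence of an optimal
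\emph{deterministic} control. Deterministic controls are the
polynomials of degree zero in the noise. We ask by how much the
criterion can fail when the control may observe the noise, and how
fast the discrepancy disappears as the degree grows. It turns out that
the single number $N$ governs both answers.

For adapted controls, coercivity of $\Phi$ is characterized by a
stochastic Riccati equation or a matrix inequality; see Hinrichsen and
Pritchard (1998) and Damm and Jacob (2020). For frequency methods in
this setting see Wu and Zhou (2001) and the survey of Pakshin and
Ugrinovskii (2006). Damm, Benner and Hauth (2017) point out that the
stochastic $H^\infty$ norm lacks a frequency description. They bound
it from below by the norm of the noise-free system and find an upper
bound by repeated doubling. Hu and Tang (2017) treat deterministic and
adapted controls together, for nonnegative weights. Ou et al.\ (2023)
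apply chaos expansions to problems with additive noise. The matrix
recursion in Theorem 2 is known, with another starting point, as a
numerical method (see Krener (2018)). We know of no earlier form of
its interpretation in Theorem 2, or of the estimates in Theorems 1, 3
and 4.

Let $X$ be the Hilbert space of progressively measurable complex
vector processes, of the dimension required by the context, with inner
product $(x,y)=\E\int_0^\infty x^*y\,dt$ and norm $\|\cdot\|$. For
$M\ge0$ write $\|x\|_M^2=(x,Mx)$. Each $x\in X$ is an orthogonal sum
$\sum_{j\ge0}x_j$, where $x_j(t)$ is the projection of $x(t)$ onto the
$j$th Wiener chaos. We put $x_{-1}=0$. Let $U_\infty$ consist of the
real $m$-vector processes in $X$, and let
\[ U_k=\{u\in U_\infty:\ u_j=0\ \mbox{ for }j>k\}. \]
Thus $U_0$ is the class of deterministic controls. Define bounded
operators
\[
 (\A x)(t)=\int_0^te^{A(t-s)}Cx(s)dw(s),\qquad
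 (\B u)(t)=\int_0^te^{A(t-s)}bu(s)ds .
\]
The operator $\A$ raises the chaos degree by one, and $\B$ preserves
it. The It\^o isometry gives
\begin{equation}\label{iso}
 (\A x,M\A x)=(x,T(M)x).
\end{equation}
So the spectral radius of $\A$ is at most $\rho$, and for $a=0$ the
solution of (\ref{sys}) is $x=(I-\A)^{-1}\B u$. For $a=0$ we denote
the functional by $\Phi^0[u]=(u,Ru)$, where $R$ is bounded and
self-adjoint. We extend it to complex $u$ as a Hermitian form. For
$0\le k\le\infty$ let
\[
 \mu_k=\inf\{\Phi^0[u]:u\in U_k,\ \|u\|=1\},\qquad
 \nu_k=\sup\{\Phi^0[u]:u\in U_k,\ \|u\|=1\}.
\]
Since $\Phi-\Phi^0$ is affine and continuous, a unique optimal control
in $U_k$ exists if $\mu_k>0$. If $\mu_k<0$, then $\Phi$ is unbounded
below on $U_k$.

\medskip
\textbf{1.} We begin with a criterion for adapted controls that
involves only the matrix $\Theta$.

\begin{theorem}
Let $G\le0$. If an optimal control in $U_\infty$ exists, then
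$\Pi[\Theta](\lambda)\ge0$ for all $\lambda$. If
\begin{equation}\label{main}
 \Pi[(1+N)\Theta]\gg0,
\end{equation}
then a unique optimal control in $U_\infty$ exists. For every $p\ge1$,
$\rho\in[0,1)$ and $0<c<1+N$ there is a problem with these values of
$p$ and $\rho$, and with $G\le0$, for which $\Pi[c\Theta]\gg0$ but
$\Phi$ is unbounded below on $U_\infty$.
\end{theorem}

The proof depends on the following inequality.

\begin{lemma}
Let $M\ge0$ and $H=\sum_{j\ge1}T^j(M)$. For all $v\in X$ and all
complex $z$ with $|z|=1$,
\begin{equation}\label{nik}
 \Big\|\sum_{j\ge1}z^j\A^jv\Big\|_M^2\le N\sum_{j\ge1}\|\A^jv\|_M^2=N\|v\|_H^2 .
\end{equation}
\end{lemma}

The same constant occurs in the classical inequalities of Nikolskii
and Bernstein type for rational functions with $p$ poles in
$|z|\ge1/\rho$; see Borwein and Erd\'elyi (1996) and Baranov and
Zarouf (2013). Those results do not apply here, because
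$(I-z\A)^{-1}$ is in general not rational in $z$. We use instead a
harmonic mean of $p$ quadratic forms, that is, the parallel addition
of Anderson and Duffin (1969).

\medskip
PROOF OF LEMMA 1. The equality in (\ref{nik}) follows from
(\ref{iso}). Put $x=(I-z\A)^{-1}v$, so that $x=v+z\A x$. The left side
of (\ref{nik}) equals $\|x\|^2_{T(M)}$.

Fix $\sigma\in(\rho,1)$ and $\e>0$, and let
\[ Q=\sum_{j\ge0}\sigma^{-2j}T^j(C^\top C),\qquad H_\e=H+\e Q . \]
Since $H=T(M)+T(H)$, we have
\begin{equation}\label{super}
 T(Q)\le\sigma^2Q,\qquad T(M)+T(H_\e)\le H_\e .
\end{equation}
Every matrix in the range of $T$ vanishes on $\ker C$. Thus $Q$ and
$H_\e$ are nonnegative, and the kernel of each is exactly $\ker C$.
Simultaneous diagonalization gives independent real linear forms
$\ell_1,\dots,\ell_p$ and positive numbers $r_1,\dots,r_p$ such that
\[
 \|y\|_{H_\e}^2=\sum_{l=1}^p\|\ell_ly\|^2,\qquad
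 \|y\|_Q^2=\sum_{l=1}^pr_l\|\ell_ly\|^2\qquad(y\in X).
\]
For $s>0$ define
\[
 J_s(y)=\min\Big\{\frac1p\sum_{j=1}^p\Big(\|y^j\|_{H_\e}^2+\frac s{r_j}\|y^j\|_Q^2\Big):
 \ y^j\in X,\ \ \frac1p\sum_{j=1}^py^j=y\Big\}.
\]
The minimization can be done separately in each coordinate $\ell_l$.
The minimum is attained, and
\begin{equation}\label{J}
 J_s(y)=\sum_{l=1}^p\frac{\|\ell_ly\|^2}{d_l(s)},\qquad
 d_l(s)=\frac1p\sum_{j=1}^p\frac1{1+sr_l/r_j}.
\end{equation}

Let $y^1,\dots,y^p$ attain $J_\sigma(x)$. Then $\A y^1,\dots,\A y^p$
are admissible for $J_{1/\sigma}(\A x)$. By the convexity of
$\|\cdot\|^2_{T(M)}$, (\ref{iso}) and (\ref{super}),
\begin{equation}\label{J1}
 \|x\|_{T(M)}^2+J_{1/\sigma}(\A x)\le
 \frac1p\sum_{j=1}^p\Big(\|y^j\|^2_{T(M)+T(H_\e)}+\frac{\|y^j\|^2_{T(Q)}}{\sigma r_j}\Big)
 \le J_\sigma(x).
\end{equation}
Each term of $d_l(s)$ decreases in $s$. Keeping only the term $j=l$ in
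the difference, we find
\[
 d_l(\sigma)-d_l(1/\sigma)\ge\frac1p\Big(\frac1{1+\sigma}-\frac\sigma{1+\sigma}\Big)
 =\frac1{N_\sigma},\qquad N_\sigma=p\,\frac{1+\sigma}{1-\sigma}.
\]
Now substitute $x=v+z\A x$ in (\ref{J}) and use the inequality
$\|y+y'\|^2/(s+s')\le\|y\|^2/s+\|y'\|^2/s'$. This gives
\begin{equation}\label{J2}
 J_\sigma(x)\le\sum_{l=1}^p\frac{\|\ell_lv+z\ell_l\A x\|^2}{N_\sigma^{-1}+d_l(1/\sigma)}
 \le N_\sigma\|v\|_{H_\e}^2+J_{1/\sigma}(\A x).
\end{equation}
By (\ref{J1}) and (\ref{J2}), $\|x\|^2_{T(M)}\le
N_\sigma\|v\|^2_{H_\e}$. It remains to let $\e\to0$ and then
$\sigma\to\rho$. $\Box$

\medskip
PROOF OF THEOREM 1. Let $u\in U_\infty$ and $v=\B u$. The state that
starts from zero is $x=\sum_{j\ge0}\A^jv$. If $u$ is deterministic,
these terms lie in different chaoses, and (\ref{iso}) gives
$\Phi^0[u]=(v,\Theta v)+(u,\Gamma u)$. The existence of an optimal
control implies $\mu_0\ge\mu_\infty\ge0$, and Parseval's formula then
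gives $\Pi[\Theta]\ge0$. This is Dokuchaev's necessary condition.

For arbitrary $u\in U_\infty$ apply Lemma 1 with $M=-G$. Then
$M+H=-\Theta$, and
\begin{equation}\label{gain}
 \|x\|_M^2\le\big(\|v\|_M+\sqrt N\,\|v\|_H\big)^2\le-(1+N)(v,\Theta v).
\end{equation}
Each path of $v$ solves $\dot v=Av+bu$, $v(0)=0$. Hence Parseval's
formula can be applied path by path, and (\ref{main}) yields
\[ \Phi^0[u]\ge(1+N)(v,\Theta v)+(u,\Gamma u)\ge\delta\|u\|^2 . \]
So $\mu_\infty>0$. The examples required by the last assertion are
constructed in Section 4. $\Box$

\medskip
\textbf{2.} From now on $G$ is any symmetric matrix. We recall the
classical frequency theorem (Yakubovich (1974, 1975)). If
$\Pi[M]\gg0$, then $\Gamma>0$, and the equation
\begin{equation}\label{are}
 A^\top P+PA+M=Pb\Gamma^{-1}b^\top P
\end{equation}
has a unique real symmetric solution for which
$A-b\Gamma^{-1}b^\top P$ is Hurwitz.

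Put $\Theta_0=\Theta$. Once $\Theta_j$ is defined, consider the
condition
\[ (F_j)\qquad \Pi[\Theta_j]\gg0 . \]
If it holds, let $P_j$ be the above solution of (\ref{are}) for
$M=\Theta_j$, and put
\[ h_j=-\Gamma^{-1}b^\top P_j,\qquad\Theta_{j+1}=G+C^\top P_jC . \]

\begin{theorem}
Let $0\le k<\infty$. Then $\mu_k>0$ if and only if
$(F_0),\dots,(F_k)$ hold. In that case the minimum of $\Phi$ on $U_k$
is $a^\top P_ka$, and the optimal control is
$u=\sum_{j=0}^kh_{k-j}x_j$, where
\[
 dx_j=(A+bh_{k-j})x_j\,dt+Cx_{j-1}\,dw,\qquad
 x_0(0)=a,\quad x_j(0)=0\ \ (j\ge1).
\]
If $\mu_\infty>0$, then the matrices $P_k$ decrease to a solution of
\begin{equation}\label{sare}
 A^\top P+PA+C^\top PC+G=Pb\Gamma^{-1}b^\top P .
\end{equation}
\end{theorem}

PROOF. Suppose that $dx=f\,dt+\eta\,dw$ and $dx'=f'dt+\eta'dw$, that
all six processes belong to $X$, and that the initial values are
non-random. For any symmetric $P$, It\^o's formula shows that
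$\E\,x(t)^*Px'(t)$ has a limit as $t\to\infty$. This function is
integrable, so the limit is zero. Therefore
\begin{equation}\label{ito}
 x(0)^*Px'(0)+(f,Px')+(x,Pf')+(\eta,P\eta')=0 .
\end{equation}

The chaos components of a solution of (\ref{sys}) satisfy
$dx_j=(Ax_j+bu_j)dt+Cx_{j-1}dw$. If $P_r$ is defined, then (\ref{are})
and (\ref{ito}) give
\begin{equation}\label{step}
 (x_j,\Theta_rx_j)+(u_j,\Gamma u_j)=\|u_j-h_rx_j\|_\Gamma^2+
 \begin{cases}(Cx_{j-1},P_rCx_{j-1}),&j\ge1,\\ a^\top P_ra,&j=0.\end{cases}
\end{equation}
Let $u\in U_l$ with $k\le l<\infty$, and assume
$(F_0),\dots,(F_{k-1})$. Since $x_{l+j}=\A^jx_l$, we have
$\sum_{j\ge l}(x_j,Gx_j)=(x_l,\Theta_0x_l)$. Applying (\ref{step})
with $j=l-r$ for $r=0,\dots,k-1$ in turn, we obtain
\begin{multline}\label{tel}
 \sum_{j\ge l-k}[(x_j,Gx_j)+(u_j,\Gamma u_j)]\\
 =\sum_{r=0}^{k-1}\|u_{l-r}-h_rx_{l-r}\|_\Gamma^2
 +(x_{l-k},\Theta_kx_{l-k})+(u_{l-k},\Gamma u_{l-k}).
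\end{multline}

Suppose $\mu_k>0$. The sequence $\mu_j$ is nonincreasing, so by
induction we may assume $(F_0),\dots,(F_{k-1})$. Take $a=0$, $l=k$, an
arbitrary $u_0\in U_0$, and $u_j=h_{k-j}x_j$ for $1\le j\le k$. This
control belongs to $U_k$, because the matrices $A+bh_r$ are Hurwitz.
By (\ref{tel}),
\[ (\B u_0,\Theta_k\B u_0)+(u_0,\Gamma u_0)=\Phi^0[u]\ge\mu_k\|u_0\|^2 . \]
Parseval's formula gives $(F_k)$.

Conversely, assume $(F_0),\dots,(F_k)$. For $u\in U_k$ put
$e_j=u_j-h_{k-j}x_j$. Then (\ref{tel}) and (\ref{step}) give
\[ \Phi[u]=a^\top P_ka+\sum_{j=0}^k\|e_j\|_\Gamma^2 . \]
This proves the formulas for the minimum and the optimal control. We
also have $dx_j=[(A+bh_{k-j})x_j+be_j]dt+Cx_{j-1}dw$. For $a=0$ these
stable equations imply $\|u\|^2\le{\rm const}\sum_j\|e_j\|^2$, and so
$\mu_k>0$.

If $\mu_\infty>0$, then for every $a$ the numbers $a^\top
P_ka=\min_{U_k}\Phi$ are nonincreasing and bounded below by
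$\min_{U_\infty}\Phi$. Thus $P_k$ converges, and the limit satisfies
(\ref{sare}). $\Box$

\medskip
In particular, $\mu_k$ is the supremum of those $s$ for which
$(F_0),\dots,(F_k)$ hold with $\Gamma-sI$ in place of $\Gamma$. The
number $\nu_k$ is found in the same way from the weights $-G$,
$-\Gamma$.

We shall need one more consequence of the proof:
\begin{equation}\label{window}
 \Phi^0[u]\ge\mu_k\|u\|^2\quad
 \mbox{if }u_j=0\mbox{ outside an interval }l-k\le j\le l .
\end{equation}
This is clear for $l\le k$. For $l>k$, take $a=0$ and replace $\Gamma$
by $\Gamma-sI$ with $s<\mu_k$, so that $(F_0),\dots,(F_k)$ hold. We
have $x_j=0$ for $j<l-k$. Hence (\ref{tel}) and (\ref{step}) express
$\Phi^0[u]-s\|u\|^2$ as a sum of squares. Now let $s\to\mu_k$.

\medskip
\textbf{3.} We next compare controls of degree $k$ with arbitrary
adapted controls. Let
\[
 \e_k=\min\Big\{\frac N{N+k+1},\ \ N^2\sin^2\frac\pi{2k+4}\Big\}.
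\]

\begin{theorem}
For every $k\ge0$,
\begin{equation}\label{rate}
 0\le\mu_k-\mu_\infty\le\e_k(\nu_\infty-\mu_\infty),\qquad
 0\le\nu_\infty-\nu_k\le\e_k(\nu_\infty-\mu_\infty).
\end{equation}
Consequently, $\mu_\infty>0$ if and only if, for some finite $k$,
\begin{equation}\label{test}
 \mu_k>0\quad\mbox{and}\quad\mu_k>\e_k(\mu_k+\nu_k).
\end{equation}
If $\mu_\infty>0$, then (\ref{test}) holds whenever
$k+2>\frac\pi2N\sqrt{1+\nu_\infty/\mu_\infty}$.
\end{theorem}

PROOF. The lower bounds in (\ref{rate}) are obvious. The second upper
bound follows from the first by changing the signs of $G$ and
$\Gamma$. To prove the first, fix $\mu<\mu_\infty$ and
$\nu>\nu_\infty$. Take $u\in U_\infty$ with $\|u\|=1$ and with
finitely many nonzero chaos components. The infimum of $\Phi^0$ over
such $u$ is $\mu_\infty$.

\emph{Rotation of the noise.} For $z=e^{i\theta}$ let
\[
 x^\theta=(I-z\A)^{-1}\B u,\qquad
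 \varphi(\theta)=(x^\theta,Gx^\theta)+(u,\Gamma u).
\]
Thus $x^\theta$ solves (\ref{sys}) with $a=0$ and with $zC$ in place
of $C$, and $\varphi(0)=\Phi^0[u]$. The unitary operator $V_\theta
y=\sum_jz^jy_j$ commutes with $\B$ and with constant matrices, and
$V_\theta\A=z\A V_\theta$. Hence
$x^\theta=V_\theta(I-\A)^{-1}\B V_{-\theta}u$, and
\[
 \varphi(\theta)=\Phi^0[V_{-\theta}u]=\sum_{j,j'}e^{i(j-j')\theta}(u_j,Ru_{j'}).
\]
Let $q(z)=\sum_{l=0}^kq_lz^l$ have real coefficients with $\sum
q_l^2=1$, and put $q_l=0$ for all other $l$. By (\ref{window}),
\begin{equation}\label{avg}
 \frac1{2\pi}\int_{-\pi}^\pi|q(e^{i\theta})|^2\varphi(\theta)d\theta
 =\sum_{l=-\infty}^\infty\Phi^0\Big[\sum_jq_{j-l}u_j\Big]
 \ge\mu_k\sum_{l,j}q_{j-l}^2\|u_j\|^2=\mu_k .
\end{equation}

\emph{Factorization.} The last assertion of Theorem 2 applies to both
pairs of weights
\[ (G_+,\Gamma_+)=(G,\Gamma-\mu I),\qquad(G_-,\Gamma_-)=(-G,\nu I-\Gamma). \]
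Let $P_\pm$ be the resulting solutions of (\ref{sare}). Put
$W_\pm=\Gamma_\pm^{1/2}$ and $K_\pm=W_\pm^{-1}b^\top P_\pm$. As an
identity between Hermitian forms in $(x,u)$,
\begin{multline}\label{fact}
 |K_\pm x+W_\pm u|^2=x^*G_\pm x+u^*\Gamma_\pm u\\
 +2\,{\rm Re}\,x^*P_\pm(Ax+bu)+(Cx)^*P_\pm Cx .
\end{multline}
Put $y_\pm^\theta=K_\pm x^\theta+W_\pm u$. Since $|z|=1$, formulas
(\ref{fact}) and (\ref{ito}) give
\begin{equation}\label{ypm}
 \|y_+^\theta\|^2=\varphi(\theta)-\mu,\qquad\|y_-^\theta\|^2=\nu-\varphi(\theta).
\end{equation}

\emph{The first estimate.} Take $q_l=(k+1)^{-1/2}$ for $0\le l\le k$,
and expand $q(z)y_-^\theta=\sum_{j\ge0}z^jc_j$ with $c_j\in X$. For
$j>k$ we have
\[ c_j=K_-\A^{j-k}v,\qquad v=\sum_{l=0}^kq_l\A^{k-l}\B u . \]
Lemma 1 with $M=K_-^\top K_-$ gives $\|\sum_{j>k}c_j\|^2\le
N\sum_{j>k}\|c_j\|^2$. By the Cauchy inequality, Parseval's formula,
(\ref{ypm}) and (\ref{avg}),
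\[
 (k+1)(\nu-\varphi(0))=\Big\|\sum_{j\ge0}c_j\Big\|^2
 \le(k+1+N)\sum_{j\ge0}\|c_j\|^2\le(k+1+N)(\nu-\mu_k).
\]
Letting $\varphi(0)\to\mu_\infty$ and $\nu\to\nu_\infty$, we obtain
$\mu_k-\mu_\infty\le\frac N{N+k+1}(\nu_\infty-\mu_\infty)$.

\emph{The second estimate.} Form $K$, $W$ and $y^\theta=Kx^\theta+Wu$
by stacking the components with indices $+$ and $-$. Put
$\omega=\nu-\mu$ and $D=-P_+-P_-$. Then $\|y^\theta\|^2=\omega$, and
the sum of the two identities (\ref{fact}) is
\begin{equation}\label{loss}
 |Kx+Wu|^2+2\,{\rm Re}\,x^*D(Ax+bu)+(Cx)^*DCx=\omega|u|^2 .
\end{equation}
In particular, $A^\top D+DA+C^\top DC+K^\top K=0$. Hence $H=C^\top DC$
satisfies $H=T(K^\top K)+T(H)$, that is, $H=\sum_{j\ge1}T^j(K^\top K)$.

Write $x=x^\theta$ and $\xi=-i\,dx^\theta/d\theta=\sum_{j\ge1}z^j\A^jx$.
Lemma 1, applied with $v=x$, gives
\[ \|K\xi\|^2\le N\|x\|_H^2 . \]
Also $\xi=z\A(\xi+x)$, so $d\xi=A\xi\,dt+zC(\xi+x)dw$ and $\xi(0)=0$.
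By (\ref{ito}),
\[ (Ax+bu,D\xi)+(x,DA\xi)+(Cx,DC\xi)=-\|x\|_H^2 . \]
Polarizing (\ref{loss}) on the pairs $(x,u)$ and $(\xi,0)$, we
conclude that $(y^\theta,K\xi)=\|x\|_H^2$. Therefore
\[
 \Big\|\frac d{d\theta}\big(e^{-iN\theta/2}y^\theta\big)\Big\|^2
 =\Big\|K\xi-\frac N2y^\theta\Big\|^2
 =\|K\xi\|^2-N\|x\|_H^2+\frac{N^2\omega}4\le\frac{N^2\omega}4 .
\]

We pass from this bound on speed to a bound on an angle, as in the
Bernstein--Szeg\H{o} inequality. Define $\alpha(\theta)\in[0,\pi/2]$
by $\|y_+^\theta\|=\sqrt\omega\sin\alpha$ and
$\|y_-^\theta\|=\sqrt\omega\cos\alpha$. The map
$(y_+,y_-)\mapsto(\|y_+\|,\|y_-\|)$ does not increase the length of a
curve. Hence
\[ |\alpha(\theta)-\alpha(0)|\le\min(\pi/2,\ N|\theta|/2). \]
We have $\sin\alpha(\theta)\le\sin\alpha(0)+\sin|\alpha(\theta)-\alpha(0)|$,
and $\sin s\le N\sin(s/N)$ for $0\le s\le\pi/2$. It follows that
\begin{equation}\label{angle}
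 \sqrt{\varphi(\theta)-\mu}\le\sqrt{\varphi(0)-\mu}+N\sqrt\omega\,|\sin(\theta/2)|
 \qquad(|\theta|\le\pi).
\end{equation}
Now choose $q_l$ proportional to $\sin\frac{\pi(l+1)}{k+2}$ for $0\le
l\le k$, so that $|q|^2$ is the Fej\'er--Korovkin kernel. Then $\sum
q_lq_{l+1}=\cos\frac\pi{k+2}$, and so
\[
 \frac1{2\pi}\int_{-\pi}^\pi|q(e^{i\theta})|^2\sin^2\frac\theta2\,d\theta
 =\sin^2\frac\pi{2k+4}.
\]
By (\ref{avg}), (\ref{angle}) and Minkowski's inequality,
\[ \sqrt{\mu_k-\mu}\le\sqrt{\varphi(0)-\mu}+N\sqrt{\nu-\mu}\,\sin\frac\pi{2k+4}. \]
Let $\varphi(0)$ and $\mu$ tend to $\mu_\infty$, and let $\nu$ tend to
$\nu_\infty$. This completes the proof of (\ref{rate}).

Finally, (\ref{rate}) implies
$\mu_k-\e_k(\mu_k+\nu_k)\le(1-2\e_k)\mu_\infty$. If (\ref{test})
holds, then $\e_k<1/2$ because $\nu_k\ge\mu_k>0$, and hence
$\mu_\infty>0$. If $\mu_\infty>0$ and $k$ is as in the last assertion,
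then
\[
 \e_k\le\frac{\pi^2N^2}{4(k+2)^2}<\frac{\mu_\infty}{\mu_\infty+\nu_\infty}
 \le\frac{\mu_k}{\mu_k+\nu_k}.\qquad\Box
\]

\medskip
\textbf{4.} It remains to show that the constants cannot be improved.
Fix $p\ge1$ and $\rho\in[0,1)$. Let $\e_k^*$ be the supremum of
$(\mu_k-\mu_\infty)/(\nu_\infty-\mu_\infty)$ over all problems
(\ref{sys}), (\ref{cost}) that have these values of $p$ and $\rho$ and
satisfy $\nu_\infty>\mu_\infty$.

\begin{theorem}
There is an absolute constant $c_0>0$ such that
$c_0\e_k\le\e_k^*\le\e_k$ for all $k$, $p$ and $\rho$. Moreover,
\[ \e_0^*=\frac N{N+1},\qquad\lim_{k\to\infty}k^2\e_k^*=\frac{\pi^2N^2}4 . \]
The same is true if the supremum is restricted to $m=1$, $n=p+1$ and
$G\le0$.
\end{theorem}

PROOF. The upper bounds follow from Theorem 3. For the lower bounds
take $\beta>0$ and consider the system with coordinates
$x^{(0)},\dots,x^{(p)}$:
\begin{equation}\label{ex}
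 \begin{split}
 dx^{(0)}&=\beta(u-x^{(0)})dt,\\
 dx^{(l)}&=-\tfrac12x^{(l)}dt+(\rho x^{(l)}+x^{(l-1)})dw\qquad(1\le l\le p).
 \end{split}
\end{equation}
Its matrix $C$ has rank $p$ and eigenvalues $0$ and $\rho$. Since
$e^{At}C=e^{-t/2}C$, we have $T(M)=C^\top MC$, and the spectral radius
of $T$ is $\rho^2$.

On scalar processes define
$(S\eta)(t)=\int_0^te^{-(t-s)/2}\eta(s)dw(s)$. This is an isometry
that raises the chaos degree by one. For $a=0$ we have
$x^{(l)}=[S(I-\rho S)^{-1}]^lx^{(0)}$.

Let $f(z)$ be a real polynomial of degree at most $p$ divided by
$(1-\rho z)^p$, and suppose that $\max_{|z|=1}|f|=1$. Write
$f(z)=\sum_{l=0}^pf_l[z/(1-\rho z)]^l$. Choose $\Gamma=0$ and $x^\top
Gx=-(\sum_lf_lx^{(l)})^2$. Then
\[ \Phi^0[u]=-\|f(S)L_\beta u\|^2, \]
where $L_\beta$ is convolution with $\beta e^{-\beta t}$. The operator
$L_\beta$ is a contraction, preserves each $U_k$, and tends strongly
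to $I$ as $\beta\to\infty$.

Let $X_j$ be the space of scalar processes in the $j$th chaos, with
$X_{-1}=\{0\}$. Choose an orthonormal basis in each $X_j\ominus
SX_{j-1}$. The chains $e,Se,S^2e,\dots$ issuing from these basis
vectors together form an orthonormal basis of $\bigoplus_jX_j$. On the
closed span of each chain, $S$ acts as multiplication by $z$ in the
Hardy space $H^2$. An element of $U_k$ involves at most the first
$k+1$ vectors of each chain. Consequently $\mu_\infty\to-1$ as
$\beta\to\infty$, while
\[
 -\mu_k\le\max_q\frac1{2\pi}\int_{-\pi}^\pi|fq|^2d\theta .
\]
Here and below $q$ runs over the polynomials of degree at most $k$
with unit norm in $H^2$. Since $\nu_\infty\le0$, we obtain
\begin{equation}\label{low}
 \e_k^*\ge\min_q\frac1{2\pi}\int_{-\pi}^\pi(1-|f|^2)|q|^2d\theta .
\end{equation}

We first take for $f$ the extremal function of the scalar Nikolskii
inequality:
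\[ F(z)=\frac{1-z\zeta(z)^p}{(N+1)(1-z)},\qquad\zeta(z)=\frac{z-\rho}{1-\rho z}. \]
The derivative of $z\zeta^p$ at $1$ is $N+1$, so $F(1)=1$. For
$z=e^{i\theta}$ with $0<\theta<\pi$ we have $\zeta=e^{2i\psi}$, where
$0<\psi<\pi/2$ and $\tan\psi=(N/p)\tan(\theta/2)$. Therefore
\[
 (N+1)|F|=\frac{|\sin(p\psi+\theta/2)|}{\sin(\theta/2)}
 =\Big|\cos p\psi+N\frac{\sin p\psi}{p\tan\psi}\Big|
 \le1+N\frac{|\sin p\psi|}{p\psi}.
\]
Also $p\psi\ge p\arctan\frac{N\theta}{2p}\ge\frac\pi4\min(1,N\theta/2)$.
Thus $|F|\le1$ on the circle, and for an absolute constant $c_1>0$,
\begin{equation}\label{peak}
 1-|F(e^{i\theta})|^2\ge c_1\min(1,N^2\theta^2)\qquad(|\theta|\le\pi).
\end{equation}
Since $|q|^2\le k+1$, at least half of the mass of $|q|^2d\theta/2\pi$
lies in the set $|\theta|\ge\pi/(2k+2)$. By (\ref{low}) and
(\ref{peak}),
\[
 \e_k^*\ge\frac{c_1}2\min\Big(1,\frac{\pi^2N^2}{4(k+1)^2}\Big)\ge\frac{c_1}2\,\e_k .
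\]

On the circle $|1-z\zeta^p|^2=2\,{\rm Re}(1-z\zeta^p)$, and
$|z-s|^2\ge s|1-z|^2$ for $0<s<1$. Poisson's formula and dominated
convergence give
\[
 \frac1{2\pi}\int_{-\pi}^\pi|F|^2d\theta
 =\frac1{(N+1)^2}\lim_{s\uparrow1}\frac{2(1-s\zeta(s)^p)}{1-s^2}=\frac1{N+1}.
\]
By (\ref{low}), $\e_0^*\ge N/(N+1)$.

The same example proves the last assertion of Theorem 1. Indeed,
$-\mu_0\le1/(N+1)$ for $\Gamma=0$, which means that $b^\top g^*\Theta
gb\ge-1/(N+1)$ for all $\lambda$ and $\beta$. Now choose $\Gamma$ with
$c/(N+1)<\Gamma<1$. Then $\Pi[c\Theta]\gg0$ for every $\beta$, while
$\mu_\infty\to\Gamma-1<0$ as $\beta\to\infty$.

For large $k$ we use the theorem of Kac, Murdock and Szeg\H{o} (1953):
\emph{if a smooth even $2\pi$-periodic function $\chi\ge0$ vanishes on
$[-\pi,\pi]$ only at $0$, and $\chi''(0)>0$, then}
\[
 \min_q\frac1{2\pi}\int_{-\pi}^\pi\chi|q|^2d\theta\sim\frac{\pi^2\chi''(0)}{2k^2}
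 \qquad(k\to\infty).
\]
Take $f=sF+(1-s)(1+\zeta^p)/2$ with $0<s<1$, and $\chi=1-|f|^2$. Then
$f(1)=1$, and by (\ref{peak}) $|f|<1$ elsewhere on the circle. Near
$\theta=0$,
\[ |f|\le s+(1-s)|\cos p\psi|=1-(1-s)N^2\theta^2/8+o(\theta^2). \]
So $\chi''(0)\ge(1-s)N^2/2$, and (\ref{low}) gives $\liminf
k^2\e_k^*\ge(1-s)\pi^2N^2/4$. Now let $s\to0$. $\Box$

\medskip
EXAMPLE. The hypothesis $G\le0$ cannot be dropped from Theorem 1. Take
(\ref{ex}) with $p=1$ and $\rho=0$, and let $\Gamma=1$ and $x^\top
Gx=2x^{(0)}x^{(1)}$. Then $\Theta=G$ and $\Pi[c\Theta]\equiv1$ for
every $c$. On the other hand,
\[ \Phi^0[u]=\|u\|^2+(L_\beta u,(S+S^*)L_\beta u). \]
Hence $\mu_\infty\to-1$ as $\beta\to\infty$, and for large $\beta$ no
optimal adapted control exists. In the same limit $\nu_\infty\to3$ and
$\mu_k\to1-2\cos\frac\pi{k+2}$. So the first upper bound in
(\ref{rate}) becomes an equality for every $k$.

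\begin{remark}
Let $\gamma$ be the stochastic $H^\infty$ norm of the map $u\mapsto
Kx$, that is, its norm on $U_\infty$ for $a=0$, where $K$ is any real
matrix with $n$ columns. Let $\Theta_K=K^\top K+T(\Theta_K)$, and let
$\gamma_0^2$ be the supremum over $\lambda$ of the largest eigenvalue
of $b^\top g(\lambda)^*\Theta_Kg(\lambda)b$. By (\ref{gain}) and
Section 4,
\[ \gamma_0\le\gamma\le\gamma_0\sqrt{1+p\,\frac{1+\rho}{1-\rho}}\,, \]
and the constant is best possible for each $p$ and $\rho$.
\end{remark}

\begin{remark}
Lemma 1 and inequality (\ref{gain}) do not use the chaos expansion.
Condition (\ref{main}) therefore remains sufficient, for $G\le0$, with
any filtration for which $w$ is a Wiener process and any
square-integrable initial vector measurable at time zero.
\end{remark}

\begin{remark}
Theorems 1--3 hold with the same proofs for a noise term
$\sum_{j=1}^dC_jx\,dw^{(j)}$ with independent Wiener processes. Every
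expression $C^\top MC$ is replaced by $\sum_jC_j^\top MC_j$, the
kernel of $C$ by $\bigcap_j\ker C_j$, and $p$ by the rank of
$\sum_jC_j^\top C_j$. In particular $p\le n$ for every $d$.
\end{remark}

\subsection*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

W.N.Anderson and R.J.Duffin. Series and parallel addition of matrices.
{\em J. Math. Anal. Appl.} {\bf 26} (1969), 576--594.

A.Baranov and R.Zarouf. A model space approach to some classical
inequalities for rational functions. arXiv:1310.1182 (2013).

P.Borwein and T.Erd\'elyi. Sharp extensions of Bernstein's inequality
to rational spaces. {\em Mathematika} {\bf 43} (1996), 413--423.

T.Damm. {\em Rational Matrix Equations in Stochastic Control.} Lecture
Notes in Control and Information Sciences {\bf 297}, Springer, 2004.

T.Damm, P.Benner and J.Hauth. Computing the stochastic
$H^\infty$-norm. arXiv:1703.04440 (2017).

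T.Damm and B.Jacob. On coercivity and the frequency domain condition
in indefinite LQ-control. {\em Ann. Acad. Rom. Sci. Ser. Math. Appl.}
(2020).

N.Dokuchaev. A frequency criterion for the existence of an optimal
control for It\^o equations. {\em Vestnik Leningrad Univ. Math.}
{\bf 16} (1984), 41--47; arXiv:1101.0266.

D.Hinrichsen and A.J.Pritchard. Stochastic $H^\infty$. {\em SIAM J.
Control Optim.} {\bf 36} (1998), 1504--1538.

Y.Hu and S.Tang. Mixed deterministic and random optimal control of
linear stochastic systems with quadratic costs. arXiv:1708.06547
(2017).

M.Kac, W.L.Murdock and G.Szeg\H{o}. On the eigenvalues of certain
Hermitian forms. {\em J. Rational Mech. Anal.} {\bf 2} (1953),
767--800.

A.J.Krener. Stochastic HJB equations and regular singular points.
arXiv:1806.04120 (2018).

R.Ou, J.Schie{\ss}l, M.H.Baumann, L.Gr\"une and T.Faulwasser. A
polynomial chaos approach to stochastic LQ optimal control: error
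bounds and infinite-horizon results. arXiv:2311.17596 (2023).

P.V.Pakshin and V.A.Ugrinovskii. Stochastic problems of absolute
stability. {\em Avtomat. i Telemekh.} (2006), no. 11, 122--158.

H.Wu and X.Y.Zhou. Stochastic frequency characteristics. {\em SIAM J.
Control Optim.} {\bf 40} (2001), 557--576.

V.A.Yakubovich. The frequency theorem for the case in which the state
space and the control space are Hilbert spaces, and its application in
certain problems in the synthesis of optimal control. I, II.
{\em Sibirsk. Mat. Zh.} {\bf 15} (1974), 639--668; {\bf 16} (1975),
1081--1102.

\end{document}
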